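# The computational capacity of gene regulatory networks with bounded affinities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feed-forward networks of Hill equations can approximate arbitrary positive continuous functions when their parameters are free. Real promoters, however, prefer one regulator to another only by a finite factor $A$. We show that networks with Hill coefficient $n$ then have a capacity
$$C=\tfrac12\,n^2(A-1),$$
whatever their width and depth. Let $n$ be an integer and $A$ large enough ($A\ge12$ suffices for $n=2$). All continuous functions with $m$ outputs in a fixed window of concentrations can be approximated if $m<C$. No window has this property if $m>C$, even with feedback. The limit is reached by giving each gene $n^2$ activating and $n^2$ repressing signals, arranged as a weighing matrix. The same number determines how much fine-tuning a single output needs. For almost every Boolean function of $d$ inputs, the most tolerant network needs its rates set to between $d/C$ and $d/(C-4)$ bits of precision, up to a factor $1+o(1)$.

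## I. Introduction

A cell computes with molecules that share a volume. Two wires of an electronic circuit can be insulated from each other, but every transcription factor can reach every promoter, and only a difference in affinity keeps signals apart. This difference is finite. Any theory of large synthetic circuits must therefore allow for a multitude of weak interactions that nobody designed.

Seoane and Solé (2013) proposed to design Gene Regulatory Networks (GRNs) as one designs artificial neural networks. They argued that networks of Hill equations approximate every positive continuous function, with any number of outputs, and they trained fully connected layers of genes by back-propagation. They left two matters open. One was to confine the parameters to a physically plausible range. The other was whether a large network might have enough slack to make fine-tuning unnecessary. Their approximation argument lets the designer set unwanted affinities exactly to zero. So do later universality results for transcriptional networks (Doty et al. 2025).

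Finite specificity has been studied separately. Friedlander et al. (2016) derived a floor on regulatory errors for several promoter architectures, and Huntley et al. (2016) bounded the number of useful lock-and-key pairs. These works evaluate prescribed schemes in which an off-target interaction counts as an error. They do not bound what an arbitrary circuit can do, since downstream genes might undo crosstalk or profit from it (Hormoz 2013). Bounds on sensitivity limit the sharpness of one response (Martinez-Corral et al. 2024) and yield stability of non-cooperative networks (Sontag 2026), but they do not count signals. The closest result on neural networks is that of Rauchwerger et al. (2026): dense ReLU networks with bounded weights and prescribed depth are not universal in high input dimension. We know of no exact capacity valid for all widths and depths.

We ask three questions. How many outputs can a network with bounded affinities control independently? Which design achieves that number? Can more genes replace precise parameters? One constant answers all three.

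Section II states the capacity law and proves that it cannot be exceeded. Section III builds networks that reach it. Section IV treats fine-tuning, and section V discusses the results and their limits.

## II. Function approximation with bounded affinities

We use the layered networks of Seoane and Solé. Each gene is regulated by all $N$ proteins of the preceding layer, or by the inputs $u_1,\dots,u_d$ if it belongs to the first layer. Its steady-state concentration is
$$x_i'=\frac{\alpha_{i0}+\sum_{j=1}^N\alpha_{ij}x_j^n}{\beta_{i0}+\sum_{j=1}^N\beta_{ij}x_j^n}.\tag{1}$$
The parameters are positive, and the degradation rate has been absorbed into the $\alpha$'s. The last layer is the output. The number and sizes of the layers are unrestricted.

Fix $n\ge1$, $A\ge5$ and any finite $F\ge A^2$. We consider two conditions on a gene.

- **(S)** *Bounded specificity:* $\alpha_{ij}\le A\alpha_{ik}$ and $\beta_{ij}\le A\beta_{ik}$ for all $j,k\ge1$.
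- **(F)** *Bounded fold change:* $\alpha_{ij}/\beta_{ij}\le F\,\alpha_{ik}/\beta_{ik}$ for all $j,k\ge0$.

A network is *admissible* if all its genes satisfy (F) and those beyond the first layer satisfy (S). Each gene thus keeps an arbitrary threshold and overall expression level. A network is *bounded* if all its parameters lie in $[1,A]$. Bounded networks are admissible. Our impossibility results cover all admissible networks, while our constructions use only bounded ones.

Put $C=n^2(A-1)/2$, and let $m_*$ be the largest integer smaller than $C$. A *weighing matrix* of order $m$ and weight $w$ is an $m\times m$ matrix $W$ with entries $0,\pm1$ and $WW^{T}=wI$. Call $(n,A)$ *regular* if $n$ is an integer and there is such a matrix of order $m_*$ and weight $n^2$. Section III.A checks that this holds for $n=1$, for $n=2$ with $A>6$, and for every integer $n$ once $A$ is large.

**Theorem 1.** *Let $d\ge1$ and let $K\subset(0,\infty)^d$ be a compact box with non-empty interior.*

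*(a) If $m>C$, or if $m=C\le d$, then for every non-empty open $U\subset(0,\infty)^m$ some continuous $f:K\to U$ cannot be uniformly approximated by admissible networks.*

*(b) If $(n,A)$ is regular and $m<C$, there is a neighbourhood $U$ of $(1,\dots,1)\in\mathbb R^m$, independent of $d$ and $K$, such that every continuous $f:K\to U$ can be uniformly approximated by bounded networks.*

The threshold does not depend on $F$. We prove (a) by passing from one gene to a cascade of layers, and then to the whole network.

### A. Sensitivity of a single Hill unit

We work with logarithms $v=\ln x$, in which a layer is a smooth map $G$ defined on all of $\mathbb R^N$. Norms and balls refer to the maximum norm unless stated otherwise.

The logarithm of the numerator of (1) has as gradient $n$ times a non-negative vector of sum at most one. Its Hessian is $n^2$ times a covariance. The same holds for the denominator, so for any positive parameters
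$$\|DG\,h\|\le2n\|h\|,\qquad\|D^2G(h,h)\|\le n^2\|h\|^2.\tag{2}$$

To exploit (S), we weight each protein by its share of the regulatory pool,
$$\mu_j(v)=\frac{x_j^n}{\sum_{k\ge1}x_k^n}.$$
Write $E_\mu$ for the mean under $\mu$ and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. Differentiation gives
$$\partial_jG_i=n\mu_j\,(\theta_ip_{ij}-\theta_i'q_{ij}),\qquad p_{ij}=\frac{\alpha_{ij}}{\sum_k\alpha_{ik}\mu_k},\qquad q_{ij}=\frac{\beta_{ij}}{\sum_k\beta_{ik}\mu_k}.$$
Here $\theta_i,\theta_i'\in(0,1)$ are the non-basal fractions of the numerator and denominator. Under (S), the vectors $p_i$ and $q_i$ have mean one and entries at most $A$.

**Lemma 2.** *A gene satisfying (S) has $\sum_j(\partial_jG_i)^2/\mu_j\le C$ at every state.*

*Proof.* Put $a=A-1\ge4$ and drop the index $i$. We must show that $E_\mu(\theta p-\theta'q)^2\le a/2$.

The vector $p$ is proportional to $1+a\varphi$ with $0\le\varphi\le1$, and $\varphi$ is a convex combination of indicator functions. Hence $p$ is a convex combination of the vectors
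$$p_S=\frac{1+a\mathbf 1_S}{1+a\mu(S)},$$
and so is $q$. By convexity we may take $p=p_S$, $q=p_T$ and $\theta,\theta'\in\{0,1\}$.

Up to an additive constant, $p_S$ equals $\phi_S=a\mathbf 1_S/(1+a\mu(S))\ge0$, and
$$E_\mu\phi_S^2=\frac{a^2\mu(S)}{(1+a\mu(S))^2}\le\frac a4.$$
Thus $E_\mu p_S^2=1+\operatorname{Var}\phi_S\le1+a/4\le a/2$, and likewise for $p_T$. Finally, $p_S-p_T$ has mean zero and $\phi_S\phi_T\ge0$, so
$$E_\mu(p_S-p_T)^2=\operatorname{Var}(\phi_S-\phi_T)\le E_\mu\phi_S^2+E_\mu\phi_T^2\le a/2.\qquad\square$$

Regard $DG$ as an operator from $L^2(\mu)$ to $L^2(\mu')$, where $\mu'$ gives the shares in the next layer. Its squared Hilbert–Schmidt norm is $\sum_i\mu_i'\sum_j(\partial_jG_i)^2/\mu_j\le C$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values. The Cauchy–Schwarz and arithmetic–geometric mean inequalities give
$$\|DG\,h\|\le\sqrt C\,\|h\|_\mu,\qquad\sigma_1\cdots\sigma_k\le(C/k)^{k/2}.\tag{3}$$
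A layer therefore shrinks volumes of every dimension $k>C$, however many genes it contains.

### B. Cascades of layers

We first record a form of (1) that compares different inputs. Fix a reference input to an admissible network. Let $\bar v^\ell$ be the resulting state of layer $\ell$, and evaluate $\mu^\ell,\theta,\theta',p,q$ along these states. For any other input put $\zeta_j^\ell=\exp\big(n(v_j^\ell-\bar v_j^\ell)\big)$.

Since (1) is a weighted mean of the ratios $\alpha_{ij}/\beta_{ij}$, condition (F) gives $\zeta_j^\ell\in[F^{-n},F^n]$ for $\ell\ge1$. Moreover,
$$v_i^{\ell+1}-\bar v_i^{\ell+1}=\ln\frac{1-\theta_i+\theta_iE_{\mu^\ell}[p_i\zeta^\ell]}{1-\theta_i'+\theta_i'E_{\mu^\ell}[q_i\zeta^\ell]}.\tag{4}$$
The numerator and denominator lie in $[F^{-n},F^n]$. Consequently, for $\ell\ge1$ and any inputs $u,u'$,
$$\|v^{\ell+1}(u)-v^{\ell+1}(u')\|\le c\,E_{\mu^\ell}\,|v^\ell(u)-v^\ell(u')|,\tag{5}$$
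where $c$ depends only on $n,A,F$.

The next result says that the states of a deep layer occupy at most $C$ dimensions. Its second step adapts the covering method of Douady and Oesterlé (1980). We need constants that do not depend on the network.

**Proposition 3.** *For each $s>C$ there is $c=c(n,A,F,s)$ with the following property. If $0<\varepsilon<1$ and an admissible network has at least $3\ln(1/\varepsilon)+c$ layers, then all possible logarithmic states of its last layer are covered by at most $c\,\varepsilon^{-s}$ balls of radius $\varepsilon$.*

*Proof. Step 1: a first cover.* For $\ell=1$, the numerator and denominator of (4) are affine in $\zeta^1$. Their linear parts have kernels bounded by $A$. They therefore have Hilbert–Schmidt norm at most $A$ from $L^2(\mu^1)$ to $L^2(\mu^2)$.

Such an operator lies within $A/\sqrt k$, in operator norm, of one with rank at most $k$ and norm at most $A$. The image of the ball of radius $F^n$ can thus be covered, at any given scale, by a number of balls independent of the network. By (4), the same is true of the states $v^2$ in $L^2(\mu^2)$. By (5), for each $r_0>0$ the states $v^3$ are covered by $M(r_0)$ balls of radius $r_0$ in the maximum norm, with $M(r_0)$ independent of the network.

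*Step 2: refining a ball.* Consider $b+1$ consecutive layers satisfying (S), and a ball of radius $r$ with arbitrary centre $v$. Let $T$ be the derivative at $v$ of the first $b$ layers, using the $L^2$ norms along the trajectory of $v$. The product of the $k$ largest singular values is the norm of the $k$-th exterior power, so it is submultiplicative. By (3),
$$\sigma_1(T)\cdots\sigma_k(T)\le(C/k)^{kb/2}.$$
Put $\eta=e^{-b/2}$, and let $k$ be the number of singular values above $\eta$. If $k\ge1$, then
$$1<\prod_{i\le k}\frac{\sigma_i(T)}{\eta}\le\Big(\frac{eC}k\Big)^{kb/2}\le e^{Cb/2}=\eta^{-C}.$$
In particular $k<eC$.

The image under $T$ of the $L^2$ unit ball lies within $\eta$ of a $k$-dimensional ellipsoid with semi-axes $\sigma_i(T)>\eta$. By comparison of volumes, a maximal $\eta$-separated subset of this ellipsoid has at most $3^k\prod_{i\le k}(\sigma_i(T)/\eta)$ points. The image is thus covered by at most $3^{eC}\eta^{-C}$ balls of $L^2$ radius $2\eta$. This also holds if $k=0$.

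The unit ball of the maximum norm lies inside the $L^2$ unit ball. By (3), the derivative of the remaining layer sends each covering ball into a ball of radius $2\sqrt C\eta$ in the maximum norm. By (2), the $b+1$ layers differ from their linearization by at most $c_br^2$, where $c_b$ depends only on $b$ and $n$.

So, for $r\le r_0=\min(1,\sqrt C\eta/c_b)$, the image of our ball is covered by at most $3^{eC}\eta^{-C}$ balls of radius $\rho r$, where $\rho=3\sqrt C\eta$. Since $s>C$, we can fix $b$ so large that
$$3^{eC}\eta^{-C}\le\rho^{-s},\qquad\rho\le e^{-(b+1)/3}.$$

*Step 3: iteration.* Let $t$ be the least integer with $\rho^t\le\varepsilon$. After $3+t(b+1)\le3\ln(1/\varepsilon)+b+4$ layers, the states are covered by at most $M(r_0)\rho^{-st}\le M(r_0)(\rho\varepsilon)^{-s}$ balls of radius $\varepsilon$. For a deeper network, apply this to its last $3+t(b+1)$ layers. $\square$

### C. Networks above capacity

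*Proof of Theorem 1(a).* We use logarithmic coordinates for inputs and outputs. Fix a closed ball $B\subset\ln U$.

Suppose $m>C$, and take $C<s<m$ and $c$ from Proposition 3. For small $\varepsilon$, the ball $B$ contains $M>c\varepsilon^{-s}$ points more than $6\varepsilon$ apart. Put $L=\lceil3\ln(1/\varepsilon)+c\rceil$. Choose $M$ distinct inputs in $K$ within $\varepsilon/(L(2n)^L)$ of one another, and a continuous target with values in $B$ that sends them to those points.

A network with error at most $\varepsilon$ would give $M$ outputs more than $4\varepsilon$ apart. This contradicts (2) if it has at most $L$ layers, and Proposition 3 otherwise.

Now suppose $C\le m\le d$, and restrict the inputs to an $m$-dimensional face $K'$ of $K$. The Jacobian determinant of any admissible network is at most $(2n\sqrt C)^m$ in absolute value. Indeed, the first layer multiplies $m$-volumes by at most $(2n)^m$, and the intermediate layers do not increase them. The last layer, as a map into Euclidean space, has squared Hilbert–Schmidt norm at most $mC$ and contributes at most $C^{m/2}$. For a single layer, use (2) and Hadamard's inequality.

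Choose a target that maps each of $M$ disjoint balls in $K'$ affinely onto $B$. By Brouwer's theorem, any sufficiently close continuous map covers the concentric ball $\frac12B$ with each of them. Hence $M\operatorname{vol}(\frac12B)\le(2n\sqrt C)^m\operatorname{vol}K'$, which fails for large $M$. This case does not use (F). $\square$

Feedback does not lift the limit. Consider any number of genes in one compartment, each regulated as in (1) by the inputs and by all the proteins, including its own. Impose (F) on all terms and (S) on the protein terms. Designate $m$ genes as outputs.

**Corollary 4.** *If $m>C$, then for every non-empty open $U$ some continuous $f:K\to U$ cannot be uniformly approximated by steady states of such networks, even if the steady state is chosen freely for each input.*

*Proof.* Use the first target above. For a fixed input $u$, absorb the input terms into the basal ones. Steady states are then fixed points of a layer $G_u$ satisfying (S) and (F).

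Let $u,u'$ be two of the $M$ chosen inputs, and let $v$ be a steady state for $u'$. Applying (2) $L$ times gives $\|G_u^L(v)-v\|\le\varepsilon$. By Proposition 3 applied to $G_u^L$, the steady states for all $M$ inputs lie in fewer than $M$ balls of radius $2\varepsilon$. Their outputs cannot be pairwise more than $4\varepsilon$ apart. $\square$

## III. Designing GRNs that reach capacity

We now prove Theorem 1(b). The plan is to compute the target at a very small amplitude and then amplify all its components together. Only the amplification is limited by $C$. It suffices to treat $m=m_*$, because outputs can be discarded.

### A. An amplifier built from a weighing matrix

Fix an integer $R\ge1$ with $m+1/(2R)<C$. A *paired layer* consists of $R$ identical copies of genes $(i,+)$ and $(i,-)$. The second is obtained from the first by exchanging the $\alpha$'s with the $\beta$'s. Their concentrations are always of the form $e^{\xi_i}$ and $e^{-\xi_i}$, and we say that the layer *carries* $\xi$.

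Let $W$ be a weighing matrix of order $m$ and weight $w$. Connect two paired layers as follows. Whenever $W_{ij}\ne0$, gene $(i,+)$ has $\alpha=A$ for the copies of $(j,W_{ij})$ and $\beta=A$ for the copies of $(j,-W_{ij})$. All its other parameters equal $1$. If the first layer carries $\xi$, the second carries $\Phi(\xi)$, where
$$\Phi_i(\xi)=\ln\frac{Z+a\sum_{j:W_{ij}\ne0}e^{nW_{ij}\xi_j}}{Z+a\sum_{j:W_{ij}\ne0}e^{-nW_{ij}\xi_j}},\qquad Z=\frac1R+2\sum_j\cosh(n\xi_j),$$
and $a=A-1$. Thus $\Phi(0)=0$, and $\Lambda=D\Phi(0)$ is the orthogonal matrix $W/\sqrt w$ multiplied by
$$g=\frac{2na\sqrt w}{1/R+2m+aw}.\tag{6}$$
We take $w=n^2$. Then $g=2C/(C+m+1/(2R))>1$.

To control the nonlinear terms we use Poincaré's linearization theorem (Arnold 1988). Suppose an analytic map $\Phi$ fixes $0$, the eigenvalues of $\Lambda=D\Phi(0)$ all have modulus above one, and none is a product of two or more eigenvalues, repetitions allowed. Then there is a unique analytic germ $H$ with $H(0)=0$, $DH(0)=I$ and $\Phi\circ H=H\circ\Lambda$.

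Here all eigenvalues have modulus $g$, so the theorem applies, and $H$ is real by uniqueness. On a small Euclidean ball $B$ about $0$, the map $H$ is a diffeomorphism onto its image and
$$\Phi^t\big(H(\Lambda^{-t}y)\big)=H(y)\qquad(y\in B,\ t\ge0).\tag{7}$$

The required matrices are classical. For $n=1$ take the identity. For $n=2$, the circulant matrices with first rows
$$(-1,1,1,1),\qquad(-1,1,0,1,1,0),\qquad(-1,1,1,0,1,0,0)$$
have weight $4$. Their direct sums give every order from $10$ upwards, which covers $A>6$.

For each prime $p$ there is a weighing matrix of order $p^2+p+1$ and weight $p^2$ (Wallis and Whiteman 1975). Kronecker products then give weight $n^2$ and odd order for any integer $n$. The recursion
$$W_1=(1),\qquad W_{j+1}=\begin{pmatrix}W_j&I\\I&-W_j\end{pmatrix}$$
gives every weight with order a power of two. Direct sums of matrices of these two coprime orders give all large orders.

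### B. Polynomials of small signals

For a layer with concentrations $x_j$, put $x_0=1$ and $\pi_j=x_j^n/\sum_{k\ge0}x_k^n$. A gene with $\beta_j=2$ and $\alpha_j=2(1+c_j)$ has concentration
$$1+\sum_{j\ge0}c_j\pi_j.\tag{8}$$
Its parameters lie in $[1,A]$ if all $|c_j|\le1/2$. Exchanging $\alpha$ and $\beta$ gives the reciprocal.

**Lemma 5.** *Given $k$ and $l$, there is $c_0>0$ with the following property. Let $P:\mathbb R^l\to\mathbb R^m$ be a polynomial map of degree at most $k$ with coefficients at most $c_0$ in absolute value. Then two bounded layers turn a paired layer carrying $\xi$ into one carrying $P(\xi)+O(\|\xi\|^{k+1})$, uniformly in $P$ and for $\|\xi\|\le1$.*

*Proof.* The reciprocals of the genes (8) have $n$-th powers $(1+c\cdot\pi(\xi))^{-n}$. Consider the span of their Taylor polynomials of degree $k$ at $\xi=0$. It is finite-dimensional, hence closed. Differentiating in $c$ at $c=0$ shows that it contains the Taylor polynomials of all monomials in $\pi$. Since $\xi_i=\frac1n\ln(\pi_{(i,+)}/\pi_0)$ is a smooth function of $\pi$, the span contains every polynomial of degree at most $k$.

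For the first layer, choose finitely many of these genes whose $n$-th powers $z_j$ have Taylor polynomials forming a basis. Solve
$$\sum_jc_{ij}z_j=\Big(1+\sum_jz_j\Big)\big(e^{P_i(\xi)}-1\big)+O(\|\xi\|^{k+1}).$$
If $c_0$ is small, then all $|c_{ij}|\le1/2$. Using these coefficients and $c_{i0}=0$ in (8) gives a gene with concentration $e^{P_i(\xi)}+O(\|\xi\|^{k+1})$. Take it as gene $(i,+)$ of the second layer. $\square$

### C. Networks below capacity

*Proof of Theorem 1(b).* Let $\ln U$ be a cube about $0$ contained in $H(\frac12B)$. The map $u\mapsto\pi(u)=(\pi_1,\dots,\pi_d)$ is continuous and injective on $K$. By the Weierstrass theorem, we can choose a polynomial map $P$ such that $P(\pi(u))$ is as close as we wish to $H^{-1}(\ln f(u))$ and lies in $\frac34B$. It remains to approximate $H(P(\pi(u)))$.

Let $k\ge1$ bound the degree of $P$. For large $t$ put $\tau=g^{-t/(k+1/2)}$. By (8), the first layer can carry
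$$\xi_j=\ln(1+\tau\pi_j)=\tau\pi_j+O(\tau^2).$$
The polynomial $\Lambda^{-t}P(\xi/\tau)$ has coefficients $O(\tau^{1/2})$. By Lemma 5, the third layer can carry
$$\xi'=\Lambda^{-t}\big(P(\pi)+O(\tau^{1/2})\big).$$
Since $H^{-1}(\xi')=\xi'+O(g^{-2t})$, we have $\xi'=H(\Lambda^{-t}y)$ with $y=P(\pi)+o(1)$, uniformly on $K$.

Append $t$ amplifiers. By (7) the last one carries $H(y)$. Keeping one copy of each of its genes $(i,+)$ and letting $t\to\infty$ completes the proof. $\square$

## IV. Fine-tuning in classification tasks

Theorem 1 allows a single output to depend arbitrarily on any number of inputs. For such tasks the capacity appears as a cost in precision.

Encode $d$ bits as inputs $u\in\{1,2\}^d$. A network with one output computes a Boolean function $f$ if the output is above $1$ when $f(u)=1$ and below $1$ otherwise. It has *tolerance* $\delta$ if this remains true when each degradation rate is multiplied by any factor in $[e^{-\delta},e^\delta]$. Equivalently, an arbitrary error of size at most $\delta$ may be added to each logarithmic concentration. This also covers changes of all $\alpha$'s and $\beta$'s by factors within $e^{\pm\delta/2}$.

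**Theorem 6.** *Let $(n,A)$ be regular with $C\ge4+12\ln(2n)$, for example $n=2$ and $A\ge12$.*

*(a) If $s>C$, the fraction of Boolean functions of $d$ variables computed by some admissible network with tolerance $2^{-d/s}$ tends to zero as $d\to\infty$.*

*(b) If $0<s<m_*-3$, and in particular if $0<s<C-4$, then for large $d$ every Boolean function of $d$ variables is computed by a bounded network with tolerance $2^{-d/s}$.*

Throughout this section $\delta=2^{-d/s}$, and constants are independent of $d$ and of the network.

### A. The precision that is necessary

We show that a tolerant network has a short description. The use of perturbations to merge nearby states follows Maass and Orponen (1998). The compression by sampling is Maurey's method (Pisier 1981).

*Proof of Theorem 6(a).* Let a network compute $f$ with tolerance $\delta$, and take $(1,\dots,1)$ as reference input. Fix $C<s'<s$ and put $\varepsilon=\delta/c_1$, with $c_1$ a large constant. Let $L_0=3\ln(1/\varepsilon)+O(1)$ be the depth required by Proposition 3 for the exponent $s'$. Let $L$ be the smaller of $L_0$ and the depth of the network.

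The states of layer $L$ are covered by $O(\delta^{-s'})$ balls of radius $\varepsilon$. This follows from Proposition 3, or from (F) if layer $L$ is the output gene. Also,
$$E_{\mu^L}|v^L(u)-v^L(u')|\le7\varepsilon\quad\Longrightarrow\quad f(u)=f(u').\tag{9}$$
Indeed, by (5) the two states of layer $L+1$ differ by at most $\delta$, so an allowed error turns one into the other. If layer $L$ is the output, argue in that layer itself.

*Sampling.* Put $\gamma=\varepsilon/(c_2(2n)^{L_0})$ and $w=\lceil c_3d\gamma^{-2}\rceil$, with $c_2$ and then $c_3$ large. Then $w=O(d\,\delta^{-2-6\ln(2n)})$ and $\ln w=O(d)$. Choose lists $J_L,\dots,J_1$ of $w$ genes from the respective layers, in that order, so that:

1. for all $u,u'$, the mean of $|v^L(u)-v^L(u')|$ over $J_L$ is within $\gamma$ of its mean under $\mu^L$;
2. for all $u$, $\ell<L$ and $i\in J_{\ell+1}$, the means of $p_i\zeta^\ell$ and $q_i\zeta^\ell$ over $J_\ell$ are within $\gamma$ of their means under $\mu^\ell$.

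Such lists exist. If the entries of $J_\ell$ are drawn independently from $\mu^\ell$, each requirement concerns the mean of $w$ independent variables bounded by a constant. By Hoeffding's inequality it fails with probability at most $2e^{-cw\gamma^2}$. Each list faces at most $\max(4^d,2w2^d)$ requirements, so a union bound suffices.

*A small copy of the first $L$ layers.* Keep only the listed genes. In (4), replace expectations by sample means, and round the coefficients $1-\theta_i$, $\theta_ip_{ij}$, $1-\theta_i'$, $\theta_i'q_{ij}$ up to multiples of $\gamma$. In the first layer, $v_i^1-\bar v_i^1$ is the logarithm of a ratio of two convex combinations of $1,u_1^n,\dots,u_d^n$. Round their weights up to multiples of $\gamma/(d+1)$.

Each layer of this copy makes an error $O(\gamma)$ on exact arguments and is $2n$-Lipschitz by (2). The copy therefore gives $v_j^L-\bar v_j^L$ for all $j\in J_L$ with error $O(\gamma(2n)^L)\le\varepsilon$. It has $O(Lw^2)$ coefficients of $O(d)$ bits each. Its description takes
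$$O\big(d^4\delta^{-4-12\ln(2n)}\big)=O(d^4\delta^{-C})$$
bits.

*Recovering $f$.* For each covering ball that contains a state $v^L(u)$ with $u\in\{1,2\}^d$, record one such $u$ and its label. This takes $O(d\,\delta^{-s'})$ bits.

For every input there is a recorded one whose image under the copy is within $4\varepsilon$ of its own. Any recorded input with this property has true values on $J_L$ within $6\varepsilon$. By requirement 1 and (9), it has the correct label.

Thus $f$ is determined by $O(d^42^{ds'/s})=o(2^d)$ bits. Only $2^{o(2^d)}$ of the $2^{2^d}$ Boolean functions have such a description. $\square$

### B. The precision that is sufficient

We store the input in the digits of $m_*-3$ signals and use three more to read and restore them. Digits are kept in stacks with gaps, as in Siegelmann and Sontag (1995).

*Proof of Theorem 6(b).* Put $m=m_*$. We may assume $s\ge1$. Choose an integer $h\ge2$ with $(1+1/h)/(m-3)<1/s$. The program below uses finitely many polynomial maps, chosen independently of $d$ and $f$. Let $\Delta$ bound their degrees, and then choose $k>\Delta$ so that
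$$\frac{1+1/h}{m-3}<\frac1s\Big(1-\frac{\Delta+1}{k+1}\Big).\tag{10}$$

*Step 1: one instruction.* For a large fixed $t$, the Taylor polynomial of degree $k$ of $H(\Lambda^{-t}H^{-1}(2\xi))$ has coefficients below $c_0$. By (7), Lemma 5 followed by $t$ amplifiers gives a *doubler*. This is a block of fixed depth that maps $\xi$ to $2\xi+O(\|\xi\|^{k+1})$ near $0$.

In a perturbed network, say that a paired layer carries $\xi$ if its logarithmic concentrations are $\pm\xi_i$ before its own errors are added. By the symmetry of its parameters, it always carries some $\xi$. By (2), errors change the result of a block of fixed depth by $O(\delta)$.

Choose $\tau=2^{-j}$ with $\delta\le\tau^{k+1}<2^{k+1}\delta$. We say that $m$ *registers* hold $y$ when the layer carries $\tau y$. Let $P$ be one of our polynomial maps and let $y$ be bounded.

Lemma 5, applied to $\tau^{\Delta+1}P(\xi/\tau)$, produces $\tau^{\Delta+1}P(y)+O(\delta)$. Follow it by $j\Delta$ doublers. After $i$ of them the layer carries $2^i\big(\tau^{\Delta+1}P(y)+O(\delta)\big)$. This holds by induction, since the signal remains $O(\tau)$ and each doubler adds $O(\delta)$. The registers finally hold $P(y)+O(\eta)$, where
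$$\eta=\delta\tau^{-\Delta-1},\qquad2^{-d}\le\eta\le\delta^{1-(\Delta+1)/(k+1)}.$$
We call this an *instruction*. Registers that it leaves unchanged also acquire an error $O(\eta)$.

*Step 2: loading.* Pad the input bits with zeros and split them into $m-3$ strings of $\nu=\lceil d/(h(m-3))\rceil$ digits of $h$ bits. With $\Gamma=2^{h+1}$, encode a string $e_1,\dots,e_\nu$ as $y=\sum_ie_i\Gamma^{-i}$. Then $\Gamma y\in[e_1,e_1+\frac12)$. By (10),
$$\Gamma^\nu d^2\eta\to0.\tag{11}$$

Each code $y_i$ is affine in $u_1^n,\dots,u_d^n$. Put $\lambda=(d+1)/(1+\sum_ju_j^n)\in[2^{-n},1]$. Then $\lambda$ and the $\lambda y_i$ are linear forms in $\pi_0,\dots,\pi_d$ with coefficients $O(d)$. Since $d\tau\to0$, by (8) the first layer can carry $\xi$ with
$$e^\xi-1=\tau(\lambda y_1,\dots,\lambda y_{m-3},\lambda,0,0)$$
componentwise. Apply Lemma 5 to the Taylor polynomial of $\tau^\Delta(e^\xi-1)$, followed by $j\Delta$ doublers. The registers now hold the vector in parentheses, up to $O(\eta)$.

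To remove $\lambda$, repeat $d$ times the instruction that multiplies the first $m-2$ registers by $2-\lambda$, using the current value of $\lambda$. Each repetition replaces $1-\lambda$ by $(1-\lambda)^2+O(\eta)$ and changes the ratios of the data registers to $\lambda$ by $O(\eta)$. The data registers end up holding $y_i+O(d\eta)$.

*Step 3: reading and restoring.* Choose a polynomial $\chi$ such that
$$|\chi(x)-i|\le|x-i|/8\qquad\text{for }x\in[i-\tfrac18,\,i+\tfrac58],\quad i=0,\dots,2^h-1.$$
To obtain it, approximate in $C^1$ a smooth function equal to $i$ on each interval, and correct the values at these integers by interpolation. Applying $\chi$ to a register $d$ times *cleans* it: a value in the interval around $i$ becomes $i+O(\eta)$.

Use the three spare registers as a digit $e$, a stack $z$ and a flag. One digit is moved from $y$ to $z$ by
$$e\leftarrow\Gamma y;\qquad\text{clean }e;\qquad y\leftarrow\Gamma y-e,\quad z\leftarrow(z+e)/\Gamma.$$
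After setting $z$ to zero, $\nu$ moves transfer the whole string in reverse order.

If $y$ starts with error $O(d^2\eta)$, its error throughout is $O(\Gamma^\nu d^2\eta)$. By (11), every digit is read correctly. The error in $z$ is only $O(d\eta)$, with a constant independent of the initial error, because $z$ receives cleaned digits and is divided by $\Gamma$ at each move. Setting $y$ to zero and moving the digits back restores it with error $O(d\eta)$.

A *sweep* does this for every data register. It takes $O(d^2)$ instructions, so each register again has error $O(d^2\eta)$ when its next turn comes. Sweeps can therefore be repeated indefinitely, and all registers stay bounded.

*Step 4: deciding.* Make one sweep for each pattern in $f^{-1}(1)$. The flag starts at $0$. It changes from $0$ to $1$ when a digit read from a data register differs from that of the pattern. At the end of a sweep it changes by $0\mapsto2$, $1\mapsto0$, $2\mapsto2$. These updates are interpolating polynomials in the flag and the digit, each followed by cleaning.

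The final flag is $2f(u)+o(1)$. Subtract one, and keep a copy of the corresponding $+$ gene as the output. Its logarithmic concentration is $\tau(2f(u)-1+o(1))$, which has the required sign. $\square$

## V. Discussion

Confining the parameters of a fully connected gene network to a fixed range changes what it can compute. The network has room for $C=n^2(A-1)/2$ independent signals, and extra genes or layers add none. Because this limits which networks exist, it applies equally to back-propagation, directed evolution and design by hand. Size cannot replace precision either. Beyond $C$ inputs, a typical classification must be carried in ever finer digits of the same few signals.

The proof also gives a design rule. By (6), amplifiers of weight $w$ work for $m<(A-1)(n\sqrt w-w/2)$. One dedicated pathway per signal is the case $w=1$, which reaches $(A-1)(n-\frac12)$. The optimum is $w=n^2$. The activators and the repressors of each gene then make up about $1/(A-1)$ of the pool apiece, which is the case of equality in Lemma 2. Mixing signals in this way carries a third more than dedicated pathways for $n=2$, and more than twice as much for $n=4$.

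These results have limits. The window in Theorem 1(b) may be small near capacity, and we have not economized on genes. The case $d<m=C$ is undecided, and the exponents in Theorem 6 differ by at most four. Our tolerance is a worst case over a range of parameters, so Theorem 6(a) does not address independent random errors, which can be averaged. For networks with feedback we have bounded only steady states, and we have not shown that the bound is attained.

Finally, (S) concerns regulators that can reach the same promoters. Placing parallel circuits in separate cells, as in multicellular designs (Regot et al. 2011), removes this condition between them. Within the model studied here, a circuit that needs more than $C$ independent outputs must have better specificity, higher cooperativity, or parallel compartments.
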